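\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\HH}{\mathcal H}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{How many inclusions of a monotone system are needed?\\ Dudley- and Helly-type theorems for approximate solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite system of maximal monotone inclusions in $\RR^n$, with accuracy measured by the resolvent residual. We ask how many inclusions must be kept so that every point of the unit ball solving them with residual at most $\eta$ solves the whole system with residual less than $\eta+\delta$. For convex feasibility problems, $O(\delta^{-(n-1)/2})$ suffice. For monotone inclusions in the plane and fixed $\eta>0$, we prove that the worst-case number is $\delta^{-4/3+o(1)}$ as $\delta\to0$. In every dimension $n\ge2$, with relative slack $\delta=\gamma\eta$, it is $\eta^{-(n-1)}\gamma^{-3(n-1)/2+o(1)}$ when first $\eta\to0$ and then $\gamma\to0$. For fixed $\eta>0$ and $n\ge3$ we place the exponent of $1/\delta$ between $n-2/(n+1)$ and $n$. These lower bounds hold already for consistent systems of convex minimization problems. For $n\ge20$, fixed $\eta>0$ and small $\delta$, the corresponding Helly number is at least $\delta^{-n+14/n}$. The proofs use incidence geometry and totally real number fields.

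\bigskip
\noindent{\bf Keywords:} Systems of inclusion problems, Maximal monotone operators, Approximate solutions, Helly-type theorems, Incidences

\noindent{\bf Mathematics Subject Classification:} 47H05, 90C33, 52A35, 52C10.
\end{abstract}

\section{Introduction}
This paper studies how many components of a system of inclusions are needed to describe its approximate solutions. Let $\II=\{1,\dots,m\}$. The problem is to
\begin{equation}\label{problem}
\text{find } x\in\RR^n \text{ such that } 0\in A_i(x)+B_i(x)\text{ for all } i\in\II,
\end{equation}
where each $A_i+B_i$ is maximal monotone. The error in component $i$ is measured by
\[
\rho_i(x):=\|x-J_i(x)\|,\qquad J_i:=(I+A_i+B_i)^{-1}.
\]
Given a tolerance $\eta>0$ and a slack $\delta\in(0,1]$, we call $\II'\subseteq\II$ a \emph{core} if, for every $x$ in the closed unit ball $B[0,1]$,
\[
\rho_i(x)\le\eta\ \text{ for all } i\in\II'\quad\Longrightarrow\quad \rho_i(x)<\eta+\delta\ \text{ for all } i\in\II .
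\]
Let $s_n(\eta,\delta)$ be the least $s$ such that every system in $\RR^n$, whatever its size, has a core with at most $s$ elements. The \emph{Helly number} $h_n(\eta,\delta)$ is the least $h$ with the following property: if every subsystem of at most $h$ inclusions has residuals at most $\eta$ at some point of $B[0,1]$, then the whole system has residuals less than $\eta+\delta$ at some point of $B[0,1]$. Other balls reduce to the unit ball by a change of variables. The residuals are $1$-Lipschitz, so a net argument gives
\begin{equation}\label{trivial}
h_n(\eta,\delta)\le s_n(\eta,\delta)\le(3/\delta)^n .
\end{equation}

Problem \eqref{problem} contains the systems of variational inequalities of \cite{konnov,cgrs}. D\'iaz Mill\'an \cite{diaz} solves it by visiting the components cyclically and replacing each unknown solution set by a halfspace. Every cycle, and every stopping test, involves all $m$ components. The number $s_n$ tells how many of them are indispensable when the test is made with a tolerance. If the sets $\{\rho_i\le\eta\}$ are convex, as for normal cones or for $\eta=0$, the answer is classical: the Helly number is at most $n+1$, and Helly's theorem combined with polytope approximation \cite{dudley,bi} gives cores of size $O(\delta^{-(n-1)/2})$. Dimension-free Helly theorems for convex sets appear in \cite{abmt}. For monotone operators these sets need not be convex, and we know of no earlier bound beyond \eqref{trivial}.

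We prove the following.
\begin{itemize}
\item In the plane, for every fixed $\eta>0$, $s_2(\eta,\delta)=\delta^{-4/3+o(1)}$ as $\delta\to0$. For all $n\ge2$, $s_n(\eta,\delta)\ge\delta^{-n+2/(n+1)+o(1)}$ (Theorem \ref{main1}).
\item For $n\ge2$, $s_n(\eta,\gamma\eta)$ has order $\eta^{-(n-1)}\gamma^{-3(n-1)/2}$, up to an arbitrarily small power of $\gamma$, when $\gamma\le1/20$ and $\eta$ is below a sufficiently high power of $\gamma$ (Theorem \ref{main2}).
\item For $n\ge20$, fixed $\eta>0$ and small $\delta$, $h_n(\eta,\delta)\ge\delta^{-n+14/n}$ (Theorem \ref{main3}).
\end{itemize}
All the lower bounds use $A_i=0$ and subdifferentials $B_i$ of finite convex functions. In the first two theorems the systems have an exact common solution, so they satisfy the standing assumptions of \cite{diaz}.

The reason for these exponents is geometric. When $\eta>0$, a violated inclusion excludes only the inside of one sheet of a hyperboloid, which becomes a thin neighborhood of a ray as $\delta/\eta\to0$. We are thus led to pack points with such neighborhoods, none containing another of the points. For full lines and constant width this is the minimal distance problem, which arose from Heilbronn's triangle problem. Its planar upper bound is due to Cohen, Pohoata and Zakharov \cite{cpz}. Our planar upper bound follows their scheme: cells in phase space, a limiting counting function, and an initial estimate played against the high-low inequality. Their theorem does not directly cover one-sided regions of variable width, so we give a complete proof.

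For the lower bounds, the idea of translating a parabola by trace-zero algebraic integers is due to Pohoata \cite{pohoata}, after work of Hunter, Pohoata, Verstra\"ete and Zhang \cite{hpvz}. The latter paper also has higher-dimensional and product constructions related to ours. These two preprints are quoted from memory, and no proof below depends on them. What we add is a construction in which one direction serves many scales at once.

\section{Preliminaries}
We write $B[x,r]$ for a closed ball and $\HH^1$ for one-dimensional Hausdorff measure. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. We first list some known facts.

\begin{proposition}\label{known}
\begin{enumerate}
\item[(i)] If $J$ is the resolvent of a maximal monotone operator, then $I-J$ and $2J-I$ are nonexpansive on $\RR^n$.
\item[(ii)] A graph with $N$ vertices and independence number at most $p$ has at least $N(N/p-1)/2$ edges.
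\item[(iii)] If $G\subset\RR^2$ is a Borel set with $\HH^1(G)<\infty$, then $\HH^1(G\cap B[z,r])=o(r)$ as $r\to0$ for $\HH^1$-almost every $z\notin G$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i) see \cite[Chapters 4 and 23]{bc}. Item (ii) is Tur\'an's theorem. For (iii) see \cite[Theorem 6.2]{mattila}.
\end{proof}

Totally real number fields exist in arbitrarily large degrees, for example $\mathbb Q(\cos(2\pi/p))$ with $p$ prime. Let $\mathcal O\subset\RR$ be the ring of integers of such a field, of degree $d$. Let $\|\alpha\|$ be the largest absolute value of a coordinate of $\alpha\in\mathcal O$ in a fixed integral basis.

\begin{proposition}\label{field}
With constants depending on the field and the basis, all $\alpha,\beta\in\mathcal O$ satisfy
\[
|\alpha|+|\Tr\alpha|\le C\|\alpha\|,\qquad \|\alpha\beta\|\le C\|\alpha\|\|\beta\|,\qquad \Tr(\alpha^2)\ge c\|\alpha\|^2,
\]
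and $|\alpha|\ge c\|\alpha\|^{1-d}$ if $\alpha\ne0$. For $H\ge1$, the number of $\alpha$ with $\Tr\alpha=0$ and $\|\alpha\|\le H$ is $\asymp H^{d-1}$.
\end{proposition}
\begin{proof}
The $d$ conjugates of $\alpha$ are real, and their largest absolute value is $\asymp\|\alpha\|$. Their sum is the trace, and their product is a nonzero integer if $\alpha\ne0$. The kernel of the trace is a lattice of rank $d-1$.
\end{proof}

Order $\RR^2$ coordinatewise, and put $|h|:=h_1+h_2$ for $h\ge0$. A \emph{chain} is a totally ordered subset.

\begin{lemma}\label{chain}
Let $g$ be $L$-Lipschitz on $\mathcal T=\{h\ge0:|h|\le R\}$, with $g(h)\ge\sigma|h|$ for some $\sigma>0$, and let $g(0)<\lambda<\sigma R$. There is a compact chain $\Gamma\subset\{h\ge0:|h|\le\lambda/\sigma\}$ with $\HH^1(\Gamma)\ge(\lambda-g(0))/L$, such that $g(h')\ge g(h)$ whenever $h\in\Gamma$, $h'\in\mathcal T$ and $h'\ge h$.
\end{lemma}
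\begin{proof}
Divide $[g(0),\lambda]$ equally by points $\lambda_0<\dots<\lambda_N$. Put $h^0=0$, and let $h^k$ maximize $|h|$ on $\{h\in\mathcal T:h\ge h^{k-1},\ g(h)\le\lambda_k\}$. Then $|h^k|\le\lambda/\sigma<R$, and $g>\lambda_k$ at all other points $h'\ge h^k$. Hence $g(h^k)=\lambda_k$. Let $\Gamma$ be a subsequential Hausdorff limit of $\{h^1,\dots,h^N\}$. The order properties pass to the limit, and $g(\Gamma)=[g(0),\lambda]$ gives the bound on $\HH^1(\Gamma)$.
\end{proof}

The next lemma is a form of the high-low inequality; compare \cite{gsw,cpz}. Take points $(a_j,y_j)$ and $(b_i,k_i)$ in $[0,1]\times\RR$, with $1\le i,j\le N$. The latter represent the lines $y=k_i+b_ia$. Let $\varphi_s$ be the uniform probability density on $[-s,s]^2$, and set
\[
\mathcal B(\phi,\psi):=\iiint\phi(a,k+ba)\psi(b,k)\,da\,db\,dk,\qquad
K_s(i,j):=\mathcal B\big(\varphi_s(\cdot-(a_j,y_j)),\varphi_s(\cdot-(b_i,k_i))\big).
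\]
With $\Delta=y_j-k_i-b_ia_j$, the number $K_s(i,j)\ge0$ is the density at zero of $\Delta+s(U_2-U_4-b_iU_1-a_jU_3-sU_1U_3)$, where the $U_l$ are independent and uniform on $[-1,1]$. Conditioning on $U_1,U_3$ shows that, for $s\le1$,
\begin{equation}\label{kernel}
K_s(i,j)=0\ \text{ if }|\Delta|>5s,\qquad K_s(i,j)\ge c/s\ \text{ if }|\Delta|\le s.
\end{equation}

\begin{lemma}\label{highlow}
Let $s\le1/2$. Suppose that every square of side $s$ contains at most $M_1$ of the $(a_j,y_j)$ and at most $M_2$ of the $(b_i,k_i)$, counted with multiplicity. For complex numbers $c_i,c_j'$ of modulus at most one,
\[
\Big|\sum_{i,j}c_ic_j'\big(K_{2s}(i,j)-K_s(i,j)\big)\Big|\le Cs^{-3/2}N\sqrt{M_1M_2}.
\]
\end{lemma}
\begin{proof}
The Fourier transform in $k$ of $\int\phi(a,k+ba)\,da$ is $\hat\phi(-\lambda b,\lambda)$. By Plancherel's theorem and the substitution $\zeta=(-\lambda b,\lambda)$, functions supported in $[-2,2]\times\RR$ satisfy $|\mathcal B(\phi,\psi)|\le C\|\phi\|_{\dot H^{-1/2}}\|\psi\|_2$. The same holds with the two norms exchanged.

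Let $\phi_s=\sum_jc_j'\varphi_s(\cdot-(a_j,y_j))$, and define $\psi_s$ likewise. Then $\|\phi_s\|_2^2\le\|\phi_s\|_1\|\phi_s\|_\infty\le Cs^{-2}NM_1$, and the same bound holds for $\phi_{2s}$. Since $\varphi_2-\varphi_1$ has mean zero, it is the divergence of a bounded, compactly supported field. Applying the same $L^2$ estimate to the translates of the rescaled field gives $\|\phi_{2s}-\phi_s\|_{\dot H^{-1}}\le C\sqrt{NM_1}$. By the Cauchy--Schwarz inequality, $\|\phi_{2s}-\phi_s\|_{\dot H^{-1/2}}\le Cs^{-1/2}\sqrt{NM_1}$. The functions $\psi_s$ obey the same estimates with $M_2$. Finally, the sum equals $\mathcal B(\phi_{2s}-\phi_s,\psi_{2s})+\mathcal B(\phi_s,\psi_{2s}-\psi_s)$.
\end{proof}

\section{The Algorithm}
We assume only that every $A_i+B_i$ is maximal monotone. Put $\eps:=\eta+\delta$ and
\[
\Omega:=\{x\in B[0,1]:\max_{i\in\II}\rho_i(x)\ge\eps\}.
\]
A set $\II'$ is a core exactly when the sets $\{\rho_i>\eta\}$, $i\in\II'$, cover $\Omega$. For $x\in\Omega$, choose $i(x)$ with $\rho_{i(x)}(x)\ge\eps$, let $e(x)$ be the unit vector along $x-J_{i(x)}(x)$, and define
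\[
\Phi_x(d):=\eta\|d\|-\eps\la d,e(x)\ra .
\]
This function is subadditive, and $\Phi_x(d)\le(\eta+\eps)\|d\|$.

\begin{lemma}\label{exclude}
If $x\in\Omega$ and $\Phi_x(y-x)<(\eta+\eps)\delta$, then $\rho_{i(x)}(y)>\eta$.
\end{lemma}
\begin{proof}
Write $d=y-x$, $e=e(x)$, $r=\rho_{i(x)}(x)$ and $T=2J_{i(x)}-I$. If $\rho_{i(x)}(y)\le\eta$, then
\[
\|d+2re\|=\|y-Tx\|\le\|y-Ty\|+\|Ty-Tx\|\le2\eta+\|d\|.
\]
Squaring gives $r\la d,e\ra+r^2\le\eta\|d\|+\eta^2$. The left side is convex in $r$ and vanishes at $0$, so the inequality also holds with $\eps\le r$ in place of $r$. This says that $\Phi_x(d)\ge\eps^2-\eta^2$.
\end{proof}

The following conceptual algorithm selects a core. We analyze the size of its output, not its running time.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm A}

{\bf Step 0 (Initialization):} Take a maximal set $V\subseteq\Omega$ with mutual distances at least $\delta/2$. Put $W:=V$ and $\II':=\emptyset$. For $x,y\in V$, write $x\to y$ if $\Phi_x(y-x)<(\eta+\eps)\delta/2$.

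{\bf Stopping Criterion:} If $W=\emptyset$, return $\II'$.

{\bf Step 1 (Iterative Step):} Choose $x\in W$ for which $\{y\in W:x\to y\}$ is largest. Remove this set from $W$, add $i(x)$ to $\II'$, and return to the stopping criterion.
\end{minipage}}
\end{center}

Call a subset of $V$ \emph{independent} if $x\to y$ fails for all distinct $x,y$ in it. The next argument is the standard comparison of domination and independence in digraphs; see \cite{hlnt}.

\begin{proposition}\label{greedy}
Algorithm A returns a core. If $V\ne\emptyset$ and independent sets have at most $p$ elements, then $|\II'|\le1+2p\ln|V|$.
\end{proposition}
\begin{proof}
By Proposition \ref{known}(ii), some $x\in W$ points to at least $(|W|/p-1)/2$ other elements of $W$, and also $x\to x$. Each step therefore removes at least $|W|/(2p)$ points, which gives the bound. Every $y\in\Omega$ is within $\delta/2$ of some $v\in V$, and $x\to v$ for a chosen $x$. Subadditivity gives $\Phi_x(y-x)<(\eta+\eps)\delta$, and Lemma \ref{exclude} applies.
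\end{proof}

\section{Size Analysis}
We begin with a direct selection that works in every dimension.

\begin{proposition}\label{cyl}
If $\delta\le\eta$, then $s_n(\eta,\delta)\le C_n\,\delta^{-(n-1)}(\eta/\delta)^{(n-1)/2}$.
\end{proposition}
\begin{proof}
Choose at most $C_n(\eta/\delta)^{(n-1)/2}$ unit vectors $u$ such that every unit vector $e$ satisfies $\la e,u\ra\ge\eta/\eps$ for one of them. For each $u$, cover the ball by at most $C_n\delta^{-(n-1)}$ cylinders parallel to $u$, with cross-sections of diameter at most $\delta/3$. Classify each $x\in\Omega$ by a vector $u$ associated with $e(x)$ and a cylinder of that direction containing $x$.

In each nonempty class choose $x$ with $\la x,u\ra$ within $\delta/3$ of its infimum. Every $y$ in the class has the form $x+tu+z$ with $t\ge0$ and $\|z\|<\delta$. Since $\Phi_x(tu)\le0$, Lemma \ref{exclude} gives $\rho_{i(x)}(y)>\eta$.
\end{proof}

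The planar bound rests on the following incidence estimate.

\begin{proposition}\label{rays}
Let $\kappa>0$ and $\delta\in(0,1]$. Let $X\subset[-1,1]^3$ be a finite set of triples $(a_i,y_i,b_i)$, and put $\Delta_{ij}:=y_j-y_i-b_i(a_j-a_i)$. If
\begin{equation}\label{free}
|\Delta_{ij}|>\delta+\sqrt{\delta(a_j-a_i)}\qquad\text{whenever } i\ne j \text{ and } a_j\ge a_i,
\end{equation}
then $|X|\le C_\kappa\delta^{-4/3-\kappa}$.
\end{proposition}
\begin{proof}
A square of side $\delta/2$ contains at most one point $(a_i,y_i)$, so $|X|\le C\delta^{-2}$. Suppose the assertion is false. Then there are sets satisfying \eqref{free} with $|X|\ge\delta^{-4/3-\kappa}$ along a sequence of powers of two $\delta\to0$. We attach to this sequence a compact planar set $G$, show that it has finite length, and then contradict Proposition \ref{known}(iii).

\medskip
\emph{Step 1: the counting function.} Let $u,v,w\le1$ be powers of two with $w\ge uv$. A \emph{cell of shape} $(u,v,w)$ is a set
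\[
\{(a,y,b):a\in I,\ b\in J,\ y-b_Ja\in L\},
\]
where $I,J,L$ are half-open dyadic intervals of lengths $u,v,w$, and $b_J$ is the left endpoint of $J$. The cells of one shape partition $\RR^3$. Each meets at most
\begin{equation}\label{compare}
C\max(1,u/u')\max(1,v/v')\max(1,w/w')
\end{equation}
cells of shape $(u',v',w')$. Indeed, once $I'$ and $J'$ are fixed, $(b_J-b_{J'})a$ varies on $I\cap I'$ by at most $\max(v,v')\min(u,u')\le\max(w,w')$.

Let $\mathcal D=\{(p,q,r):0\le p,q\le3,\ 0\le r\le p+q\}$. The shape of \emph{type} $(p,q,r)$ is $(\delta^p,\delta^q,\delta^r)$, rounded down to powers of two. Choose $\lfloor\sqrt{\log(1/\delta)}\rfloor$ types that become dense in $\mathcal D$ as $\delta\to0$. Classify the elements of $X$ by the population of their cell of each chosen type, up to a factor of two. There are $\delta^{-o(1)}$ classes, and we replace $X$ by the largest. For each chosen type, the largest population of a cell times the number of occupied cells is now at most twice the original size of $X$, and at least the new size.

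By \eqref{compare} and the Arzel\`a--Ascoli argument, along a subsequence there is a function $F$ on $\mathcal D$ such that, uniformly in the type,
\begin{equation}\label{uniform}
\text{largest population}=\delta^{-F+o(1)},\qquad\text{number of occupied cells}=|X|\delta^{F+o(1)}.
\end{equation}
Moreover $F(\xi)-F(\xi')\le\sum_{l=1}^3\max(0,\xi'_l-\xi_l)$, so $F$ is Lipschitz and nonincreasing. For $z=(p,q)$ and $t\ge0$, define
\begin{align*}
f(z)&:=-F(p,q,p+q),& E_z(t)&:=f(p+t,q)+f(p,q+t)-2f(z)-3t,\\
d_t(z)&:=-f(z)-F(p,q+t,p+q),& d^*_t(z)&:=-f(z)-F(p+t,q,p+q).
\end{align*}
The inequality for $F$ gives
\begin{equation}\label{basic}
0\le d_t,d^*_t\le t,\qquad E_z(t)\le d_t(z)+d_t^*(z)-t\le t .
\end{equation}

We claim that $d_t$ is nonincreasing in $p$. Call an element of $X$ typical if its cell of type $(p,q+t,p+q)$ has at least half the average population of an occupied cell. At least half of $X$ is typical. The cells of this type that meet a given cell of type $(p,q,p+q)$ are together contained in $O(1)$ cells of the latter type. Hence the slopes $b$ of the typical elements in the given cell occupy at most $\delta^{-d_t(p,q)-o(1)}$ dyadic intervals of length $\asymp\delta^{q+t}$. For $p'>p$, the same holds in each cell of type $(p',q,p'+q)$, by \eqref{compare}. Each slope interval accounts there for $O(1)$ cells of type $(p',q+t,p'+q)$. Counting typical elements with \eqref{uniform},
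\[
|X|/2\le|X|\,\delta^{F(p',q,p'+q)-d_t(p,q)-F(p',q+t,p'+q)-o(1)},
\]
so $d_t(p',q)\le d_t(p,q)$. The same argument with intervals of abscissas shows that $d_t^*$ is nonincreasing in $q$.

\medskip
\emph{Step 2: a base point.} We have $f(0,0)\le-4/3-\kappa$. If $uv^2\le\delta$, then in a cell of shape $(u,v,uv)$ we have $|(b_i-b_J)(a_j-a_i)|\le\sqrt{\delta|a_j-a_i|}$. By \eqref{free}, the values $y_i-b_Ja_i$ in the cell are $\delta$-separated, so its population is at most $1+uv/\delta$. Therefore
\[
f(p,q)\ge p+q-1=\tfrac43p+\tfrac53q-\tfrac43\qquad\text{if } p+2q=1.
\]
Put $\sigma=\kappa/10$ and $\ell(p,q)=(\frac43+5\sigma)p+(\frac53+5\sigma)q$. On the triangle $\{p,q\ge0,\ p+2q\le1\}$, the function $f-\ell$ attains its minimum at a point $z_0=(p_0,q_0)$ with $R:=(1-p_0-2q_0)/2>0$. Thus
\begin{equation}\label{base}
f(z_0+h)-f(z_0)\ge\ell(h)\qquad(h\ge0,\ |h|\le R),
\end{equation}
and $E_{z_0}(t)\ge10\sigma t$ on $[0,R]$. Fix $\theta\in(0,R]$ such that $E_{z_0}(t)\ge9\sigma t$ on $[0,T]$, where $T:=R+\theta$. Let $S=z_0+[0,r_0]^2$, with $r_0\in(0,R]$ so small that $E_z(t)\ge8\sigma t$ for $z\in S$ and $t\in[R/2,T]$. We will decrease $r_0$ once more in the next step.

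\medskip
\emph{Step 3: counting incidences.} We claim that, if $z=(p,q)\in S$, $0<t\le r_0$, and $E_z\ge E_z(t)$ on $[t,T]$, then
\begin{equation}\label{key}
d_t(p+t,q)+d_t^*(p,q+t)\le t .
\end{equation}
Let $u,v,s_1,s_2$ be $\delta^p,\delta^q,\delta^t,\delta^T$ rounded down to powers of two. Call the cells of shape $(u,vs_1,uvs_1)$ \emph{line cells}, and those of shape $(us_1,v,uvs_1)$ \emph{point cells}. Consider the triples $(i,k,j)$ with $a_i\le a_k\le a_j$ in which $i,k$ share a line cell and $k,j$ share a point cell.

Discard every $k$ for which one of its two cells has less than a tenth of the average population, or less than a tenth of its line cell has $a_i\le a_k$, or less than a tenth of its point cell has $a_j\ge a_k$. At least $3|X|/5$ indices remain. Hence there are at least $|X|\delta^{f(p,q+t)+f(p+t,q)+o(1)}$ triples. Given $(i,j)$, the index $k$ lies in one cell of shape $(us_1,vs_1,uvs_1)$. Write $D$ for the left side of \eqref{key}, and note that
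\[
2F(p+t,q+t,p+q+t)=-f(p+t,q)-f(p,q+t)-D .
\]
The number of distinct pairs $(i,j)$ obtained is therefore at least
\begin{equation}\label{pairs}
|X|\,\delta^{f(z)+(E_z(t)+3t-D)/2+o(1)} .
\end{equation}
In each such pair, $(a_i,b_i)$ and $(a_j,b_j)$ belong to the same dyadic box $I\times J$ of size $u\times v$, and
\[
|\Delta_{ij}|\le|\Delta_{ik}|+|y_j-y_k-b_i(a_j-a_k)|\le4uvs_1 .
\]

For fixed $i$, the indices $j$ in these pairs with $a_j-a_i\le2u\delta^\theta$ lie in $O(\delta^{-\theta})$ cells of type $(p+\theta,q,p+q+\theta)$. So there are at most $|X|\delta^{f(p+\theta,q)-\theta-o(1)}$ such close pairs. By \eqref{base}, $f(p+\theta,q)-\theta\ge f(z_0)+\theta/3-Cr_0$, while the exponent in \eqref{pairs} is at most $f(z_0)+Cr_0+o(1)$. Take $r_0$ with $2Cr_0<\theta/3$. Then \eqref{pairs} remains valid after the close pairs are removed.

In each box $I\times J$, with $a_I$ the left endpoint of $I$, use the coordinates
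\[
\bar a=(a-a_I)/u,\quad\bar b=(b-b_J)/v,\quad\bar y=(y-b_Ja)/(uv),\quad\bar k=\bar y-\bar b\bar a .
\]
Then $\bar y_j-\bar k_i-\bar b_i\bar a_j=\Delta_{ij}/(uv)$. Let $\chi$ be the trapezoidal function equal to $1$ on $[2\delta^\theta,1]$ and supported on $[\delta^\theta,1+\delta^\theta]$. With $K_s$ formed in the new coordinates, put
\[
\Sigma(s):=\sum_{I\times J}\ \sum_{i,j\text{ in }I\times J}\chi(\bar a_j-\bar a_i)K_s(i,j).
\]
By \eqref{kernel} and \eqref{pairs},
\begin{equation}\label{initial}
\Sigma(4s_1)\ge|X|\,\delta^{f(z)+(E_z(t)+t-D)/2+o(1)}.
\end{equation}
If $\chi(\bar a_j-\bar a_i)\ne0$, then \eqref{free} gives $|\Delta_{ij}|/(uv)\ge\delta^{R+\theta/2}$. Hence $\Sigma(s_2)=0$ for small $\delta$.

A square of side $s$ in the coordinates $(\bar a,\bar y)$ corresponds to $O(1)$ cells of shape $(us,v,uvs)$. In the coordinates $(\bar b,\bar k)$ it corresponds to $O(1)$ cells of shape $(u,vs,uvs)$. Since $\|\hat\chi\|_1=O(\log(1/\delta))$, Fourier inversion for $\chi$ and Lemma \ref{highlow}, summed over the boxes, give
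\[
|\Sigma(2s)-\Sigma(s)|\le|X|\,\delta^{f(z)+E_z(t')/2-o(1)}\qquad\text{for dyadic } s=\delta^{t'}\in[s_2,2s_1].
\]
Summing over these $O(\log(1/\delta))$ scales yields $\Sigma(4s_1)\le|X|\delta^{f(z)+E_z(t)/2-o(1)}$. Comparison with \eqref{initial} proves \eqref{key}.

\medskip
\emph{Step 4: a set of finite length.} Define the compact set
\[
G:=\{z\in S:E_z(t)\ge\sigma t\text{ for all } t\in[0,T]\}.
\]
Let $z=(p,q)\in G$ and $0<\lambda\le\min(1,\sigma)r_0$. Let $t$ minimize $E_z$ on $[\lambda,T]$. By \eqref{basic}, $\sigma t\le E_z(t)\le E_z(\lambda)\le\lambda$, so $t\le\lambda/\sigma\le r_0$. Now \eqref{basic} and \eqref{key} give
\[
[d_t(p,q)-d_t(p+t,q)]+[d_t^*(p,q)-d_t^*(p,q+t)]\ge\sigma\lambda .
\]
Round $p,q,t$ up to multiples of $c\lambda$, with $c>0$ small depending on $\sigma$. By Lipschitz continuity, one of the brackets is still at least $\sigma\lambda/4$.

Fix grid values of $q$ and $t$. By Step 1, the first bracket is nonnegative, and its sum over $p$ in a progression of difference $t$ is at most $t$. The grid splits into $O(1)$ such progressions, so this bracket is at least $\sigma\lambda/4$ for only $O(1)$ values of $p$. There are $O(1)$ grid values of $t$ and $O(1/\lambda)$ of $q$. The second bracket is treated symmetrically. Thus $G$ is covered by $O(1/\lambda)$ squares of side $c\lambda$, for all small $\lambda$, and $\HH^1(G)<\infty$.

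\medskip
\emph{Step 5: the contradiction.} By \eqref{base}, Lemma \ref{chain} applies to
\[
g(h):=f(z_0+h)-f(z_0)-\ell(h)+\sigma|h|
\]
with $\lambda=\sigma r_0/2$. After translation by $z_0$, it gives a compact chain $\Gamma\subset z_0+[0,r_0/2]^2$ of positive length. Every $z\in\Gamma$ satisfies $E_z(t)\ge8\sigma t$ on $[0,T]$: for $t\le R/2$ this follows from the lemma, and for larger $t$ from the choice of $S$.

A chain lies on the graph of a $1$-Lipschitz function expressing $p-q$ in terms of $p+q$. By Proposition \ref{known}(iii), we can choose $z\in\Gamma$ at which this function is differentiable and
\begin{equation}\label{density}
\HH^1\big((G\setminus\Gamma)\cap B[z,r]\big)=o(r).
\end{equation}
Choose the sign in $\nu(h):=\pm(h_1-h_2)$ so that $\nu(h)\le o(|h|)$ for $h\ge0$ with $z+h\in\Gamma$. For small $h\ge0$,
\[
g_1(h):=f(z+h)-f(z)-\ell(h)+2\sigma|h|\ge\sigma|h| .
\]
Let $\mu\in[\sigma,\infty)$ be the lower limit of $g_1(h)/\nu(h)$ as $h\to0$ with $h\ge0$ and $\nu(h)>0$. Put $\alpha=\sigma^2/(12\mu)$. There is $R'>0$ such that $g_1\ge(\mu-\alpha)\nu$ on $\{h\ge0:|h|\le R'\}$. There are also points $h^*\ge0$, with $r:=|h^*|>0$ arbitrarily small, such that $g_1(h^*)\le(\mu+\alpha)\nu(h^*)$. They satisfy $\nu(h^*)\ge\sigma r/(2\mu)$. For small $r$, the function
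\[
g_2(h):=g_1(h^*+h)-(\mu-\alpha)\nu(h^*+h)+\sigma|h|\qquad(h\ge0,\ |h|\le R'/2)
\]
satisfies $g_2(h)\ge\sigma|h|$ and $g_2(0)\le2\alpha r$. Apply Lemma \ref{chain} with $\lambda=3\alpha r$. We obtain a set of points $z'=z+h^*+h$, with $|h|\le3\alpha r/\sigma\le r$, whose length is at least $cr$, where $c$ does not depend on $r$.

Since $\nu(1,0)+\nu(0,1)=0$, the minimality property of $g_2$ gives $E_{z'}(t)\ge4\sigma t$ for $t\le R'/4$. For $t\in[R'/4,T]$ we have $E_{z'}(t)\ge8\sigma t-Cr\ge\sigma t$ if $r$ is small. So $z'\in G$. Finally, $\nu(z'-z)\ge\sigma r/(4\mu)$ and $|z'-z|\le2r$, so $z'\notin\Gamma$ for small $r$. This contradicts \eqref{density}.
\end{proof}

\begin{corollary}\label{planar}
Let $n=2$ and $\kappa>0$. Algorithm A returns a core with at most $C_\kappa\delta^{-4/3-\kappa}$ elements, where $C_\kappa$ does not depend on $\eta$ or on the system.
\end{corollary}
\begin{proof}
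Take an independent set. After keeping an eighth of its points and rotating, we may suppose that each $e(x)$ is a positive multiple of some $(1,b)$ with $b\in[0,1]$. Associate the triple $(a,y,b)$ with $x=(a,y)$. We check \eqref{free} with $\delta'=\delta/8$ in place of $\delta$.

If it fails for $x,x'$, then $x'-x=te(x)+z$ with $t\ge0$ and $\|z\|\le\delta'+\sqrt{\delta't}$. Split $z=z_1+z_2$ with $\|z_1\|\le3\delta'$ and $\|z_2\|\le\min(\sqrt{\delta't},t/2)$. This is possible because $\sqrt{\delta't}>t/2$ implies $\sqrt{\delta't}<2\delta'$. The vector $d=te(x)+z_2$ satisfies $\la d,e(x)\ra\ge t/2$, and hence $\|d\|-\la d,e(x)\ra\le\delta'$. Therefore
\[
\Phi_x(x'-x)\le\eta\delta'+3(\eta+\eps)\delta'<(\eta+\eps)\delta/2,
\]
contrary to independence. Since $|V|\le C\delta^{-2}$, Propositions \ref{rays} and \ref{greedy} finish the proof.
\end{proof}

\section{Optimality Analysis}
We first show that a convex minimization problem can confine its large residuals to a thin region. Put
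\[
\omega(t):=\sqrt{\delta^2+\delta t+(\delta/\eta)t^2}.
\]

\begin{lemma}\label{realize}
Let $\delta\le\eta/3$, $n\ge2$, $x\in\RR^n$ and $\|e\|=1$. Put $\bar x=x-2\eps e$ and $\mathcal K=\{te+z:z\perp e,\ \|z\|\le t\}$. There is a finite convex function $f$, minimized at every point of $\bar x-\mathcal K$, such that the residual $\rho$ of $\partial f$ satisfies $\rho(x)=\eta+\delta$ and
\[
\rho(y)>\eta\quad\Longrightarrow\quad\dist(y,x+\RR e)<3\omega(\|y-x\|).
\]
\end{lemma}
\begin{proof}
Take $f=\max(f_0,f_1)$, where
\[
f_0(y)=\eta\dist(y,\bar x-\mathcal K),\qquad f_1(y)=\eps\la e,y-\bar x\ra-\eps\delta .
\]
Then $f\ge0$, and $f=0$ on $\bar x-\mathcal K$. The cone $\mathcal K$ is self-dual, so $f_0=\eta\|\cdot-\bar x\|$ on $\bar x+\mathcal K$. At $x-\eps e$ both functions equal $\eps\eta$. Hence $\eps e\in\partial f(x-\eps e)$ and $\rho(x)=\eps$.

Suppose $\rho(y)>\eta$, and let $p=(I+\partial f_0)^{-1}(y)$, so that $\|y-p\|\le\eta$. Then $f_1(p)>f_0(p)$, since otherwise $y-p\in\partial f(p)$ and $\rho(y)\le\eta$. Writing $p-\bar x=te+z$ with $z\perp e$, we get $t>0$ and $\eps t>f_0(p)\ge\eta(t+\|z\|)/\sqrt2$. As $\eps<\sqrt2\eta$, the point $p$ is interior to $\bar x+\mathcal K$. Thus $y=\bar x+Ru$ and $p=\bar x+(R-\eta)u$ for a unit vector $u$ and some $R>\eta$. The inequality $f_1(p)>f_0(p)$ becomes
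\[
(R-\eta)\,\eps\,(1-\la e,u\ra)<\delta(R-\eta-\eps).
\]
In particular $R>\eta+\eps$, so $R-\eta>R/2$. With $r=\|y-x\|$ we have $R\le2\eps+r$, and
\[
\dist(y,x+\RR e)^2\le2R^2(1-\la e,u\ra)<4\delta(2+r/\eps)(r+\delta)\le9\omega(r)^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{lower}
Let $\delta\le\eta/3$. Take $x_1,\dots,x_m\in B[0,1]$ and unit vectors $e_1,\dots,e_m$ within an angle $\pi/6$ of $(1,0,\dots,0)$, such that
\begin{equation}\label{separated}
\dist(x_j,x_i+\RR e_i)\ge3\omega(\|x_j-x_i\|)\qquad(i\ne j).
\end{equation}
Then there is a consistent system of $m$ subdifferentials of finite convex functions whose only core is the whole system.
\end{corollary}
\begin{proof}
Apply Lemma \ref{realize} to each pair $(x_i,e_i)$. Then $\rho_j(x_j)=\eta+\delta$ and $\rho_i(x_j)\le\eta$ for $i\ne j$, so no index can be omitted. For large $T$, the point $(-T,0,\dots,0)$ minimizes all the functions.
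\end{proof}

The next proposition supplies the points and directions.

\begin{proposition}\label{construction}
Let $n\ge2$, $\kappa>0$ and $\beta_1>\dots>\beta_k>\beta_{k+1}=0$. Define $\tau_1=0$ and $\tau_{j+1}=\tau_j+n\beta_j-(n-1)\beta_{j+1}$. For all large $Q$ there are at least $Q^{(n-1)(\beta_1+\tau_{k+1})-\kappa}$ pairs $(x,e)$, with $x\in B[0,1/2]$ and $e$ a unit vector within $\pi/6$ of $(1,0,\dots,0)$, such that any two distinct pairs $(x,e),(x',e')$ satisfy, for some $j\le k$,
\[
\|x'-x\|\le Q^{-\tau_j},\qquad\dist(x',x+\RR e)\ge Q^{-\tau_{j+1}-\kappa}.
\]
\end{proposition}
\begin{proof}
Fix $\mathcal O$ as in Proposition \ref{field}, with $d$ large, and a constant $\Lambda\ge4$ that is large in terms of $\mathcal O$. The constants below do not depend on $Q$. Put
\[
L_j=\lceil Q^{(\beta_j-\beta_{j+1})/d}\rceil,\qquad N_j=L_j\cdots L_k,\quad N_{k+1}=1,\qquad H_j=N_jL_j^{n-1},\qquad P=N_1^n .
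\]
Then $N_j^d\asymp Q^{\beta_j}$, $H_j^d\asymp Q^{\tau_{j+1}-\tau_j}$ and $H_j\le P$.

A \emph{word} consists of elements $u_{jl},s_{jl}\in\mathcal O$, for levels $j\le k$ and coordinates $l\le n-1$, with
\[
\|u_{jl}\|\le L_j/\Lambda,\qquad\|s_{jl}\|\le H_j,\qquad\Tr s_{jl}=0 .
\]
The number of words is $\asymp\prod_j(L_j^dH_j^{d-1})^{n-1}\asymp Q^{(n-1)(\beta_1+(1-1/d)\tau_{k+1})}$. For each word define $a_j\in\mathcal O$ and $b_j,y_j\in\mathcal O^{n-1}$ by
\begin{align*}
a_j&=\sum_{l}L_j^{l-1}u_{jl},& a_{j,<l}&=\sum_{l'<l}L_j^{l'-1}u_{jl'},\\
b_{jl}&=2\sum_{i\ge j}N_{i+1}u_{il},& y_{jl}&=N_{j+1}\big(L_j^{l-1}u_{jl}^2+2u_{jl}a_{j,<l}\big)+s_{jl},
\end{align*}
with $b_{k+1}=0$. Summing geometric series gives $\|a_j\|\le L_j^{n-1}$, $\|a_{j,<l}\|\le2L_j^{l-1}/\Lambda$ and $\|b_{jl}\|\le4N_j/\Lambda$. Also $\|y_{jl}\|\le CH_j$.

Take a second word, marked by primes, which first differs from the given one at level $j$. We claim that
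\[
Z:=y_j'-y_j-(a_j'-a_j)b_j\ne0 .
\]
If $u'_{jl}=u_{jl}$ for all $l$, then $Z=(s'_{jl}-s_{jl})_l\ne0$. Otherwise let $l$ be the largest index with $\xi:=u'_{jl}-u_{jl}\ne0$. Then $a_j'-a_j=L_j^{l-1}\xi+a'_{j,<l}-a_{j,<l}$, so $\|a_j'-a_j\|\le2L_j^{l-1}\|\xi\|$. Using $b_{jl}=2N_{j+1}u_{jl}+b_{j+1,l}$, we compute
\[
Z_l=N_{j+1}\big(L_j^{l-1}\xi^2+2\xi a'_{j,<l}\big)-(a_j'-a_j)b_{j+1,l}+s'_{jl}-s_{jl}.
\]
Consequently $\Tr Z_l\ge N_{j+1}L_j^{l-1}(c\|\xi\|^2-C\|\xi\|/\Lambda)$, with $c,C$ independent of $\Lambda$. As $\|\xi\|\ge1$, this is positive for large $\Lambda$, which proves the claim. Every coordinate of $Z$ satisfies $\|Z_l\|\le CH_j$, so one of them has absolute value at least $cH_j^{-d}$.

Put $\lambda_1=P^{-2}$ and $\lambda_{j+1}=\lambda_jH_j^{-d}P^{-2}$, so that $\lambda_j\asymp P^{-2j}Q^{-\tau_j}$. Assign to a word the point
\[
x=\sum_{i=1}^k\lambda_i\Big(a_i,\ P^{-1}\big(y_i+a_i(b_1-b_i)\big)\Big)\in\RR\times\RR^{n-1}
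\]
and the unit vector $e$ along $(1,b_1/P)$. As $Q\to\infty$, both $x$ and $b_1/P$ tend uniformly to zero. The $i$th summand depends only on the levels up to $i$ and has norm at most $CP\lambda_i$. For our two words, therefore, $\|x'-x\|\le CP\lambda_j\le Q^{-\tau_j}$.

The linear map $\pi(a,y)=y-ab_1/P$ annihilates $e$ and has norm at most $2$. In $\pi(x'-x)$, the levels before $j$ cancel, level $j$ contributes $\lambda_jZ/P$, and the later levels contribute $O(\lambda_{j+1})$. Hence
\[
2\dist(x',x+\RR e)\ge c\lambda_jH_j^{-d}/P-C\lambda_{j+1}=(cP-C)\lambda_{j+1}\ge2\lambda_{j+1}.
\]
Since $P\asymp Q^{n\beta_1/d}$, the proposition follows by taking first $d$ and then $Q$ large.
\end{proof}

We can now prove the main results.

\begin{theorem}\label{main1}
Fix $\eta>0$ and $n\ge2$. As $\delta\to0$, we have $s_n(\eta,\delta)\ge\delta^{-n+2/(n+1)+o(1)}$, already for consistent systems of subdifferentials of finite convex functions. In the plane this exponent is exact:
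\[
s_2(\eta,\delta)=\delta^{-4/3+o(1)}.
\]
\end{theorem}
\begin{proof}
In Proposition \ref{construction} take $\beta_j=2^{1-j}/(n+1)$ for $j\le k$. Then $\tau_j=1-2^{1-j}$ for $j\le k$, and $1-2^{-k}\le\tau_{k+1}\le1$. Thus $2\tau_{j+1}-\tau_j\le1+2^{1-k}$ for all $j\le k$. Define $Q$ by $\delta=Q^{-1-2^{1-k}-3\kappa}$. Since $\omega(t)\le C_\eta\sqrt{\delta t}$ on $[\delta,1]$,
\[
3\omega(Q^{-\tau_j})\le3C_\eta Q^{-\tau_{j+1}-3\kappa/2}\le Q^{-\tau_{j+1}-\kappa}
\]
for small $\delta$. So \eqref{separated} holds, and Corollary \ref{lower} gives
\[
\liminf_{\delta\to0}\frac{\log s_n(\eta,\delta)}{\log(1/\delta)}\ge\frac{(n-1)\big(\frac1{n+1}+1-2^{-k}\big)-\kappa}{1+2^{1-k}+3\kappa}.
\]
The right side tends to $n-2/(n+1)$ as $k\to\infty$ and $\kappa\to0$. The planar upper bound is Corollary \ref{planar}.
\end{proof}

\begin{theorem}\label{main2}
Let $n\ge2$ and $\kappa_0>0$. There are $c>0$ and $k\in\mathbb N$, depending only on $n$ and $\kappa_0$, such that, for $0<\gamma\le1/20$ and $0<\eta\le\gamma^k$,
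\[
c\,\eta^{-(n-1)}\gamma^{-\frac32(n-1)+\kappa_0}\le s_n(\eta,\gamma\eta)\le C_n\,\eta^{-(n-1)}\gamma^{-\frac32(n-1)} .
\]
The lower bound holds for consistent systems of subdifferentials of finite convex functions.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{cyl}. Put $\delta=\gamma\eta$. For $t\ge20\delta$ we have $3\omega(t)\le t$. Hence \eqref{separated} holds for a $20\delta$-separated subset of an $(n-1)$-dimensional disc, if all its points receive the same direction, normal to the disc. A disc of radius $r$ contains such a subset with at least $c_n(r/\delta)^{n-1}$ points. A single disc proves the lower bound when $\gamma$ is bounded away from zero, so we may take $\gamma$ small.

In Proposition \ref{construction} take $\beta_j=1-(1-1/n)^{k+1-j}$, which gives $\tau_j=j-1$. Define $Q$ by $\sqrt\gamma=Q^{-1-2\kappa}$. Replace each pair $(x,e)$ by a separated subset, as above, of the disc with center $x$, normal $e$ and radius $Q^{-k-\kappa}/4$. For points in different discs there is $j\le k$ such that their distance is at most $2Q^{1-j}$, while the distance from the second to the line of the first is at least $Q^{-j-\kappa}/2$.

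We have $2Q^{1-j}\ge\gamma^k\ge\eta$, and $\omega(t)\le\sqrt{3\gamma}\,t$ for $t\ge\eta$. Thus $3\omega(2Q^{1-j})\le11Q^{-j-2\kappa}$, and \eqref{separated} holds for large $Q$. The number of points is at least
\[
c\,Q^{(n-1)(\beta_1+k)-\kappa}\big(Q^{-k-\kappa}/\delta\big)^{n-1}=c\,\delta^{-(n-1)}\gamma^{-((n-1)\beta_1-n\kappa)/(2+4\kappa)}.
\]
Take $k$ large, so that $\beta_1$ is close to $1$, and $\kappa$ small. Corollary \ref{lower} completes the proof.
\end{proof}

A lower bound for the Helly number requires more: every point of the ball must be excluded by some inclusion.

\begin{theorem}\label{main3}
Fix $n\ge20$ and $\eta>0$. For all sufficiently small $\delta$,
\[
\delta^{-n+14/n}\le h_n(\eta,\delta)\le(3/\delta)^n .
\]
\end{theorem}
\begin{proof}
The upper bound is \eqref{trivial}. Let $k=\lceil2\log_2n\rceil$. Since $\frac n5\sum_{j\ge1}2^{-j/2}+k\le n$, we can write $\RR^n=\prod_{j=1}^k\RR^{n_j}$ with integers $n_j\ge n2^{-j/2}/5$. We use Lemma \ref{realize} with $2\delta$ in place of $\delta$, and $\omega$ denotes the corresponding function.

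Put $C_0=4\sqrt k$ and $R=C_1\delta$, with $C_1=C_1(n,\eta)$ so large that $3\omega(C_0r)\le\frac12\sqrt{Rr}$ for $r\in[R,1]$. Let $r_j=R^{1-2^{1-j}}$, so that $r_{j+1}=\sqrt{Rr_j}$, and let $w_j=r_{j+1}/r_j=R^{2^{-j}}$.

Fix a small $\kappa>0$. Proposition \ref{construction}, in dimension $n_j$ with one level and $\beta_1=1/n_j$, gives at least $w_j^{-n_j+1/n_j+\kappa}$ points of $B[0,1/2]$, each with a line through it at distance at least $4w_j$ from the other points. If $n_j=1$, take the origin alone. Scale this configuration by $r_j$ and repeat it with period $(C_0+5)r_j$ in each coordinate, obtaining a set $P_j$. Let $Y$ consist of the $y=(y_1,\dots,y_k)\in B[0,1]$ with $\dist(y_j,P_j)\le r_{j+1}$ for all $j$. The balls of radius $r_{j+1}$ about the points of $P_j$ are disjoint, and the periods tend to zero for $j\ge2$. Hence
\begin{equation}\label{volume}
\operatorname{vol}Y\ge c\prod_{j=1}^kw_j^{1/n_j+\kappa}.
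\end{equation}

For $x\in B[0,1]$, let $j_0$ be the first index with $\dist(x_j,P_j)>2r_{j+1}$, or $k+1$ if there is none. For $j<j_0$ choose $p_j\in P_j$ within $2r_{j+1}$ of $x_j$, and let $v_j$ be a unit vector along its line. Put $v_{j_0}=0$ if $j_0\le k$, and take arbitrary unit vectors $v_j$ for $j>j_0$. Then $0<\|v\|\le\sqrt k$. Let $\rho_x$ be the residual given by Lemma \ref{realize} for $(x,v/\|v\|)$. We claim that
\begin{equation}\label{local}
y\in Y,\quad\rho_x(y)>\eta\quad\Longrightarrow\quad\|y-x\|\le C_0r_{k+1}.
\end{equation}

Indeed, $y-x=\lambda v+z$ with $\|z\|<3\omega(\|y-x\|)$. Suppose that $j\le\min(j_0,k)$ and $\|y-x\|\le C_0r_j$, as is true for $j=1$. Then $\|z\|\le r_{j+1}/2$. Choose $p'\in P_j$ within $r_{j+1}$ of $y_j$. If $j=j_0$, then $\|x_j-p'\|\le\frac32r_{j+1}$, a contradiction. So $j<j_0$. Since $\|p'-p_j\|\le(C_0+3)r_j$, the points $p'$ and $p_j$ belong to the same copy of the configuration. Also $\|p'-p_j-\lambda v_j\|\le\frac72r_{j+1}$, which forces $p'=p_j$ and $|\lambda|\le\frac72r_{j+1}$. Thus $\|y-x\|\le C_0r_{j+1}$, and \eqref{local} follows by induction.

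Let $x$ range over a finite $\delta$-net of $B[0,1]$. As $\rho_x(x)=\eta+2\delta$, every point of the ball has a residual of at least $\eta+\delta$ in the resulting system. By \eqref{local}, every subsystem with fewer than $c\operatorname{vol}(Y)/r_{k+1}^n$ members has residuals at most $\eta$ at some point of $Y$. By \eqref{volume},
\[
h_n(\eta,\delta)\ge c\,R^{-n+n2^{-k}+\sum_j2^{-j}/n_j+\kappa}.
\]
Finally, $n2^{-k}\le1/n$ and $\sum_j2^{-j}/n_j\le5(1+\sqrt2)/n<12.1/n$. Taking $\kappa<1/(2n)$ proves the theorem.
\end{proof}

\section{Conclusions}
A positive tolerance changes the number of essential components of a monotone system, even when the system is consistent and made of convex minimization problems. We determined the worst-case exponent in the plane for fixed tolerance, where it is $4/3$, and in every dimension for small relative slack and sufficiently small tolerance. The upper bounds also apply to $\|x-T_i(x)\|$ for arbitrary nonexpansive maps $T_i$ on $\RR^n$, with $\eta$ and $\delta$ halved, because $(I+T_i)/2$ is a resolvent. This covers the forward-backward residual whenever the forward-backward maps are nonexpansive. For fixed $\eta$ and $n\ge3$, we have not determined the exponent of $s_n$ within $[n-2/(n+1),\,n]$. The exact exponent of $h_n$ also remains open.

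\end{document}
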